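# When Random Contexts Explore for Free: Regret Exponents of Contextual Gaussian Process Bandits with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural network-accompanied Gaussian process (NN-AGP) model writes the reward as the inner product of an $m$-dimensional embedding of the context and an $m$-output Gaussian process in a $d$-dimensional decision variable. Its existing guarantees rest on the maximum information gain, and they treat random and worst-case contexts alike. We study the optimal Bayesian regret of this model for a known embedding and a Matérn kernel of any smoothness $\nu$. For worst-case context sequences we determine the regret exponent for all $\nu$, $d$ and $m$. We then prove that random, well-spread contexts lower this exponent if and only if $\nu>2$ and $m>d$. In that regime, once $m$ is large enough, the exponent is exactly $\max\{\frac{d+2}{2\nu+d},\frac{2\nu+d}{4\nu+d}\}$. A wider embedding can therefore make the problem polynomially easier. Thompson sampling attains all of the upper bounds without tuning.

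## 1 Introduction

In a contextual bandit problem, a learner observes a context, selects a decision and receives a noisy reward. For continuous decisions, the reward is commonly modeled by a Gaussian process (GP) [2, 3]. Zhang, He, Righter, Shen and Zheng [1] introduced the NN-AGP model $f(x;\theta)=g(\theta)^\top p(x)$, in which a network $g$ handles the context and a multi-output GP $p$ handles the decision. For known $g$, they bound the regret by $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. With a Matérn kernel this is $\tilde O(T^{(\nu+d)/(2\nu+d)})$.

This bound leaves open how much the inner-product structure is worth. Its exponent does not involve $m$, the main modeling choice in [1]. It also ignores how contexts arrive, although the experiments in [1] draw them at random. Random contexts move the optimal decision around, and every context observes the same $m$ functions. Good decisions might therefore do part of the exploring.

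**Contribution.** This paper determines when that happens and how much it saves.

1. For worst-case context sequences, we find the optimal regret exponent for every $\nu$, $d$ and $m$ (**Theorem 1**). It equals $1/2$ for $\nu\le1$ and is largest at $\nu=2$. The information-gain exponent is correct only when $\nu=2$ and $m>d$.
2. We prove that random, well-spread contexts are polynomially easier than worst-case ones exactly when $\nu>2$ and $m>d$. We find the improved exponent for all sufficiently large $m$ (**Theorem 2**).
3. The upper bounds hold for the Thompson sampling algorithm of [1], unchanged. The lower bounds hold for every policy, under the Matérn prior itself.

### 1.1 Related work

Information-gain bounds originate in [2], and their Matérn rates are given in [4, 5]. Contextual bounds appear in [1, 3, 6]. The rate $\sqrt{T\gamma_T}$ is nearly tight over balls of a reproducing kernel Hilbert space [7], but it can be loose under a GP prior. Without contexts, regret $\tilde O(\sqrt T)$ is known for smooth one-dimensional priors [8], for Brownian motion [9], and for Matérn priors with $\nu>2$ [5, 10, 11]. These analyses exploit concentration of the queries near the optimum. In our setting the optimum moves with the context, and $\sqrt T$ regret is in general impossible. Context diversity is known to replace exploration in linear bandits with finitely many arms [12, 13]. Here it replaces only part of the exploration.

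Several of our tools have earlier sources. The information-ratio method is due to Russo and Van Roy [14], and its use with a compressed statistic to Dong and Van Roy [15]. For $1<\nu<2$, our count of optimal decisions parallels the dimension of regular points of the one-dimensional Burgers equation, found by Sinai [16] and Molchan [17]. Absorbing a drift by a Cameron–Martin shift is a known device in that literature [17, 18]. Lemma 5 uses Minty's parametrization of monotone sets [19].

## 2 Main procedure

In round $t$, the learner observes a context $\theta_t$, selects $x_t\in\mathcal X=[0,1]^d$, and receives $f(x_t;\theta_t)$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$, where $\sigma_\epsilon>0$. As in Theorems 1 and 3 of [1], the network, the prior and the noise variance are known.

The multi-output GP has covariance $\mathbf A\,\mathcal K_\nu(x,x')$. Here $\mathbf A$ is positive semi-definite and $\mathcal K_\nu$ is a Matérn kernel of smoothness $\nu>0$, with fixed amplitude and length scale. Setting $u_t=\mathbf A^{1/2}g(\theta_t)$ gives the equivalent model

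$$y_t=u_t^\top p(x_t)+\epsilon_t,$$

where the $m$ coordinates of $p$ are independent centered GPs with kernel $\mathcal K_\nu$. From now on we call $u_t$ the context. For $u\neq0$, let $x_p^*(u)$ be the maximizer of $u^\top p$, which is almost surely unique. Write

$$\Delta_p(u,x)=\max_{y\in\mathcal X}u^\top p(y)-u^\top p(x),\qquad r_t=\Delta_p(u_t,x_t),\qquad \mathcal R_T=\sum_{t=1}^Tr_t.$$

The data from the first $t$ rounds are denoted by $\mathcal D_t$. Expectations include the prior.

> **Algorithm 1** NN-AGP-TS [1]
>
> **for** $t=1,2,\dots$ **do**
> 1. Observe $u_t$.
> 2. Draw a path $\hat p$ from the posterior of $p$ given $\mathcal D_{t-1}$.
> 3. Select $x_t\in\arg\max_x u_t^\top\hat p(x)$ and observe $y_t$.

## 3 Statistical properties

### 3.1 Specification of the contexts

We compare two exogenous arrival models.

- **Worst-case contexts.** The sequence $u_1,\dots,u_T$ is deterministic, with $|u_t|\le1$. After rescaling, this covers every continuous network on a compact context set.
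- **Random contexts.** The $u_t$ are i.i.d., independent of $p$ and of the noise. Their law $\pi$ has a density on the unit sphere of $\mathbb R^m$ that is bounded above and away from zero.

Throughout, $k=\min\{d,m-1\}$ and $a=\min\{\max\{\nu,1\},2\}$. Define

$$
\rho_{\rm wc}=\begin{cases}\dfrac12,&\nu\le1,\\[2mm] \dfrac{\nu+k(\nu-1)}{2\nu+k(\nu-1)},&1\le\nu\le2,\\[3mm] \dfrac{2\nu-2+k}{4\nu-4+k},&\nu\ge2,\end{cases}
\qquad\qquad
\rho_{\rm iid}=\max\left\{\frac{d+2}{2\nu+d},\ \frac{2\nu+d}{4\nu+d}\right\}.
$$

All model parameters are fixed as $T\to\infty$.

### 3.2 Cumulative regret

**Theorem 1.** *Let $\nu>0$ and $d,m\ge1$. Uniformly over worst-case context sequences, NN-AGP-TS satisfies $\mathbb E\mathcal R_T\le T^{\rho_{\rm wc}+o(1)}$. Conversely, for every policy and horizon there is a sequence of unit contexts with $\mathbb E\mathcal R_T\ge T^{\rho_{\rm wc}-o(1)}$.*

Our main result concerns random contexts.

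**Theorem 2.** *Suppose that the contexts are random.*

1. *If $\nu\le2$ or $m\le d$, then the optimal expected regret and that of NN-AGP-TS are both $T^{\rho_{\rm wc}+o(1)}$.*
2. *If $\nu>2$ and $m>d$, then NN-AGP-TS satisfies $\mathbb E\mathcal R_T=O(T^{\rho_{\rm wc}-c})$ for some $c>0$, and every policy satisfies $\mathbb E\mathcal R_T\ge T^{\rho_{\rm iid}-o(1)}$.*
3. *If $\nu>2$ and $m\ge m_0(\nu,d)$, with $m_0$ given in (6), then the optimal expected regret and that of NN-AGP-TS are both $T^{\rho_{\rm iid}+o(1)}$.*

The two terms in $\rho_{\rm iid}$ have a geometric meaning. An interior optimal decision satisfies $u^\top\nabla p(x)=0$, so the context is normal to the surface $p(\mathcal X)$. A learner who plays well thus observes the normal component of $p$ at no cost. When the optimal decisions fill open sets, the gradient of this component is learned at the regression rate $T^{-(\nu-1)/(2\nu+d)}$. This gives the first term.

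The tangential component slides the surface along itself, and these observations miss it. It must be learned by costly exploration. However, it moves the optimal decision by its own size rather than by the size of its derivative, so a coarser resolution suffices. This gives the second term.

The table compares the exponents with the bound of [1], for large $m$.

| $(\nu,d)$ | Information gain | Worst-case contexts | Random contexts |
|---|---|---|---|
| $(1/2,\,2)$ | $5/6$ | $1/2$ | $1/2$ |
| $(3/2,\,2)$ | $7/10$ | $5/8$ | $5/8$ |
| $(5/2,\,2)$ | $9/14$ | $5/8$ | $7/12$ |
| $(7/2,\,5)$ | $17/24$ | $2/3$ | $12/19$ |

If $5/2<\nu<d$, the random-context exponent at $m=d$ is $\frac{2\nu+d-3}{4\nu+d-5}$, which exceeds $\rho_{\rm iid}$. The optimal exponent is then not monotone in the width of the embedding.

### 3.3 Information needed to act

The maximum information gain charges for everything that could be learned about $p$. The next result charges only for a statistic of our choice.

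**Proposition 1.** *Let $Z$ be a finite-valued function of $p$, with entropy $H(Z)$. Let $p_t'$ be a conditionally independent copy of $p$ given $(Z,\mathcal D_{t-1})$, drawn before $u_t$. Under either arrival model, NN-AGP-TS satisfies*

$$\mathbb E\mathcal R_T\le2\sum_{t=1}^T\mathbb E\,\Delta_p\big(u_t,x^*_{p_t'}(u_t)\big)+T^{o(1)}\sqrt{T(1+H(Z))},\tag{1}$$

*uniformly in $Z$.*

We call the $t$-th summand in (1) the *distortion*. The copy $p_t'$ agrees with the data as well as with $Z$. Information that the data supply for free therefore need not be included in $Z$.

For worst-case contexts, $Z$ describes $p$ near the decisions that are optimal for some context. An *$\ell$-cell* is a dyadic subcube of $\mathcal X$ of side $\ell$.

**Proposition 2.** *As $\ell\to0$, the expected number of $\ell$-cells containing a maximizer of $u^\top p$ for some unit vector $u$ is at most $\ell^{-k(a-1)-o(1)}$.*

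All proofs are in the supplementary materials.

## 4 Conclusion & impact

The difficulty of the NN-AGP bandit is set by the geometry of its optimal decisions. Random contexts help when the kernel is smooth and the embedding is wider than the decision space, and Thompson sampling collects this benefit automatically.

The results have three limitations. They assume a known network. They identify exponents, leaving factors $T^{o(1)}$ and constants that depend on $m$. Finally, for random contexts with $\nu>2$ and $d<m<m_0$, we prove a strict improvement and a lower bound, but we do not determine the exponent. The threshold $m_0$ is large and has not been optimized.

# Supplementary Materials

Section 5.1 collects Gaussian tools. Section 5.2 proves the two propositions and the worst-case upper bound. Section 5.3 proves the upper bounds for random contexts, and Section 5.4 proves all lower bounds.

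## 5 Proof

### 5.1 Preliminaries

Fix a small $\iota>0$ and put $\alpha=\nu-\iota$, so that $[\alpha,\nu)$ contains no integer. Let $L=T^\iota$, with $T$ large. Constants $C,c>0$ do not depend on $T$. We write $A\lesssim B$ if $A\le CL^{C'}B$, where $C'$ depends only on $(\nu,d,m)$. Since $\iota$ is arbitrary, it suffices to prove our bounds up to $\lesssim$.

Length scales are rounded to powers of two and lie in $[T^{-C'},1]$. In particular, $\ell^\alpha\lesssim\ell^\nu$. We fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$.

We use the following standard facts about a scalar Matérn process $X$.

**(G1)** The Hölder norm $\|X\|_{C^\alpha}$ is finite and has a Gaussian tail [20, 21]. If $\nu>1$, then $\nabla X(x)\sim\mathcal N(0,cI_d)$.

**(G2)** The Cameron–Martin space $\mathbb H$ consists of the restrictions to $\mathcal X$ of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [22]. Suppose that a smooth $b$ is supported in a cube of side $2\ell$, that $s\le1$, and that $\|\nabla^ib\|_\infty\le As^{-i}$ for $0\le i\le\lceil\nu+d/2\rceil$. Interpolation between integer orders then gives

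$$\|b\|_{\mathbb H}\le CA\,\ell^{d/2}s^{-\nu-d/2}.$$

**(G3)** For $0\ne b\in\mathbb H$, we have $X=X^\perp+\xi b/\|b\|_{\mathbb H}$, where $\xi$ is standard normal and independent of $X^\perp$. The law of $X+b$ has density $\exp(\|b\|_{\mathbb H}\xi-\|b\|_{\mathbb H}^2/2)$ with respect to that of $X$. For integers $j<\nu$, every $C^j$-ball around a smooth function has positive probability [20].

**(G4)** For each fixed continuous $\varphi$, the maximizer of $X+\varphi$ is almost surely unique [23, Lemma 2.6].

Let $\mathcal E=\{\|p\|_{C^\alpha}\le L\}$. By (G1), its complement contributes less than any power of $1/T$ to the expectations below. We call such contributions *negligible*.

**Lemma 1.** *Fix a continuous $\varphi$ and let $Y=X+\varphi$. Call an $\ell$-cell a candidate if it contains a point $x$ with*

$$Y(y)-Y(x)\le\ell^\iota(\ell+|y-x|)^\alpha\quad\text{for all }y\in\mathcal X.$$

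*The expected number of candidates is at most $C\ell^{-\iota}$, uniformly in $\varphi$. Every cell containing an $\ell^\nu$-optimal point of $Y$ is a candidate.*

*Proof.* For a cell with center $z$, define

$$b_z(y)=C_1\ell^\iota\sum_s s^\alpha\psi\big((y-z)/s\big),$$

where $s$ runs over the powers of two in $[\ell,1]$. By (G2), $\|b_z\|_{\mathbb H}\le C\sum_s(\ell/s)^\iota\le C$.

Let $x$ be in the cell and $|y-z|_\infty\ge\ell$. Every bump equals $1$ at $x$, and the bump with $s\le|y-z|_\infty<2s$ vanishes at $y$. For large $C_1$, this gives $b_z(x)-b_z(y)>\ell^\iota(\ell+|y-x|)^\alpha$. So if the cell is a candidate, the maximizer of $Y+b_z$ lies within sup-distance $\ell$ of $z$.

Let $q_z$ be the probability that the maximizer of $Y$ lies there. Then $\sum_zq_z\le3^d$. By (G3) and Hölder's inequality, the cell is a candidate with probability at most $Cq_z^{1-\iota/d}$. Summing over the $\ell^{-d}$ cells and using concavity proves the bound. The last assertion holds because $\ell^\iota\ell^\alpha=\ell^\nu$. $\square$

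**Lemma 2.** *Let $x$ maximize $X$ and put $\Delta(y)=X(x)-X(y)$. For every $\eta>0$,*

$$\mathbb E\sup\{\Delta(y):\Delta(y)\le\eta|y-x|_\infty\}\le C\eta^2.$$

*Proof.* We may assume $\eta\le1$. Let $M_i(s)=\max_y(X(y)+sy_i)$, a convex function of $s$. Given $y$ as in the statement, choose $i$ with $|y_i-x_i|=|y-x|_\infty$. Evaluating one maximum at $y$ and the other at $x$ gives

$$M_i(2\eta)+M_i(-2\eta)-2M_i(0)\ge2\eta|y-x|_\infty-\Delta(y)\ge\Delta(y).$$

The supremum is therefore at most the sum of these second differences over $i$. The function $y\mapsto y_i$ belongs to $\mathbb H$, so $\mathbb EM_i(s)$ is smooth in $s$ by (G3). Each second difference thus has mean $O(\eta^2)$. $\square$

### 5.2 Proof of the upper bound in Theorem 1

*Proof of Proposition 1.* Fix $t$, and let $\mathbb E_t$ condition on $(\mathcal D_{t-1},u_t)$. Put $X=u_t^\top p$, $x^*=x_p^*(u_t)$, and

$$W=\mathbb E_t[X\mid Z]-\mathbb E_t[X].$$

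Under $\mathbb E_t$, the decision $x_t$ has the law of $x^*$ and is independent of $p$. Given also $Z$, the same holds for $x^*_{p_t'}(u_t)$. Hence

$$\mathbb E_tr_t=\mathbb E_t\Delta_p\big(u_t,x^*_{p_t'}(u_t)\big)+\mathbb E_tW(x^*).\tag{2}$$

*Step 1.* We show that, for some $\Lambda\lesssim1$,

$$\mathbb EW(x^*)\le\tfrac12\mathbb Er_t+\sqrt{\Lambda\,\mathbb EW(x_t)^2}+C/T.\tag{3}$$

By homogeneity we may take $|u_t|=1$. By Jensen's inequality, $\|W\|_{C^\alpha}$ has a Gaussian tail. In this step we may therefore replace $W$ by zero when that norm exceeds $L$.

Let $\ell_i=2^{-i}$, and let $i_T$ be the first index with $\ell_i^\nu\le1/T$. Put $\bar\Delta(x)=\mathbb E_t\Delta_p(u_t,x)$. Define $S_0=\mathcal X$, $S_{i_T+1}=\emptyset$, and $S_i=\{\bar\Delta\le\ell_i^\nu/2\}$ for $1\le i\le i_T$.

Let $N_i$ count the $\ell_i$-cells containing an $\ell_i^\nu$-optimal point of $X$. By Markov's inequality, a cell meeting $S_i$ contains such a point with conditional probability at least $1/2$. So at most $2\mathbb E_tN_i$ cells meet $S_i$.

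Divide each of them into subcells of side $\ell_i/K$, and intersect these with $S_i\setminus S_{i+1}$. This partitions $\mathcal X$ into $n$ pieces. For any fixed $c_1>0$, a large enough $K\lesssim1$ has the following effect: on each piece $B$, the function $W$ is within

$$e_B=c_1\big(\inf\nolimits_B\bar\Delta+1/T\big)$$

of a polynomial $P_B$ of degree $\lfloor\alpha\rfloor$. Lemma 1 gives $\mathbb En\lesssim1$.

Let $\mu_B$ be the conditional law of $x^*$ restricted to $B$, with mass $q_B$. Let $\phi_1,\dots,\phi_r$ be an orthonormal basis of the polynomials of degree at most $\lfloor\alpha\rfloor$ in $L^2(\mu_B)$, and put $\Phi=(\sum_j\phi_j^2)^{1/2}$. Here $r\le C$. On the support of $\mu_B$,

$$|P_B|\le\Phi\,\|P_B\|_{L^2(\mu_B)}\le\Phi\,\big(\|W\|_{L^2(\mu_B)}+e_B\sqrt{q_B}\big).$$

Since $\int\Phi^2d\mu_B=r$, the Cauchy–Schwarz inequality gives

$$\mathbb E_t[W(x^*)1_B(x^*)]\le\sqrt{r\,\mathbb E_t\|W\|^2_{L^2(\mu_B)}}+(1+\sqrt r)e_Bq_B.$$

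Now $\sum_B\mathbb E_t\|W\|^2_{L^2(\mu_B)}=\mathbb E_tW(x_t)^2$ and $\sum_Be_Bq_B\le c_1(\mathbb E_tr_t+1/T)$. Sum over $B$, take expectations, and apply Cauchy–Schwarz again. For small $c_1$, this proves (3).

*Step 2.* The quantity $W(x_t)$ is the change in the conditional mean of $y_t$ when $Z$ is added to $(\mathcal D_{t-1},u_t,x_t)$. Truncating $y_t$ to $[-L,L]$ has a negligible effect in $L^2$. Pinsker's inequality therefore gives

$$\mathbb EW(x_t)^2\le CL^2I(Z;y_t\mid\mathcal D_{t-1},u_t,x_t)+C/T.$$

By the chain rule, these mutual informations sum to at most $H(Z)$. Combining this with (2), (3) and Cauchy–Schwarz over $t$ proves (1). $\square$

*Proof of Proposition 2.* Take $T=1/\ell$ in our conventions, and work on $\mathcal E$. If $x$ maximizes $u^\top p$, then for every unit $u'$,

$$u'^\top(p(y)-p(x))\le(u'-u)^\top(p(y)-p(x)).\tag{4}$$

*Case $\nu\le1$.* Choose $u'$ nearest to $u$ in a net of mesh $\ell^\iota/(CL)$, which has $\lesssim1$ points. The right side of (4) is at most $\ell^\iota|y-x|^\alpha$. So the cell of $x$ is a candidate for $u'^\top p$, and Lemma 1 applies.

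*Case $1<\nu\le2$.* Note that $\ell^{\nu-1}|y-x|\le\ell^\iota(\ell+|y-x|)^\alpha$. The same argument with a net of mesh $\ell^{\nu-1}/(CL)$ therefore gives the bound $\lesssim\ell^{-(m-1)(\nu-1)}$.

Alternatively, use the coarse net of the first case and put $w=\nabla p(x)^\top(u'-u)$, so that $|w|\le1$. By (4) and Taylor's theorem,

$$u'^\top(p(y)-p(x))-w^\top(y-x)\le\tfrac12\ell^\iota|y-x|^\alpha.$$

Round $w$ to $w'$ in a net of mesh $\ell^{\nu-1}/2$. The cell of $x$ is then a candidate for $u'^\top p(y)-w'^\top y$. Summing Lemma 1 over $(u',w')$ gives the bound $\lesssim\ell^{-d(\nu-1)}$.

*Case $\nu>2$.* The bound $\ell^{-d}$ is trivial. For the other bound, choose $u'$ in a net of mesh $\ell$. Let $I=\{i:0<x_i<1\}$, so that $u^\top\partial_ip(x)=0$ for $i\in I$. At a nearest point $z\in\ell\mathbb Z^d$ of the same closed face of $\mathcal X$, we have $|u'^\top\partial_ip(z)|\le CL\ell$ for all $i\in I$. For fixed $u'$, $z$ and $I$, this has probability at most $(CL\ell)^{|I|}$. The face has $O(\ell^{-|I|})$ lattice points, so the expected count is $\lesssim\ell^{-(m-1)}$. $\square$

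We now describe the statistics $Z$ that we use. Let $\mathcal C$ be a family of $\ell$-cells determined by $p$. On $\mathcal E$, the *$\ell$-record on $\mathcal C$* lists these cells, together with the derivatives of $p$ up to order $\lfloor\alpha\rfloor$ at their centers, rounded to multiples of $\ell^\nu$. Off $\mathcal E$, it is a single special symbol. Each cell takes $O(\log T)$ bits, so the record has entropy $\lesssim1+\mathbb E|\mathcal C|$.

Suppose $p,p'\in\mathcal E$ have the same record, and put $D=p-p'$. Within sup-distance $\ell$ of each listed cell, Taylor's theorem gives

$$|D|\lesssim\ell^\nu,\qquad\text{and}\qquad|\nabla D|\lesssim\ell^{\nu-1}\ \text{ if }\nu>1.\tag{5}$$

*Proof of the upper bound in Theorem 1.* Let $Z$ be the $\ell$-record on the cells counted in Proposition 2, so that $H(Z)\lesssim\ell^{-k(a-1)}$. In bounding the distortion we may take $|u_t|=1$. On $\mathcal E$, both $x=x_p^*(u_t)$ and $x'=x_{p_t'}^*(u_t)$ lie in listed cells, and

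$$\Delta_p(u_t,x')\le u_t^\top D(x)-u_t^\top D(x').$$

By (5), the distortion is $\lesssim\ell^\nu$. If $\nu>2$, the right side is also $\lesssim\ell^{\nu-1}|x-x'|_\infty$: use the gradient bound when $|x-x'|_\infty\le\ell$, and the value bound otherwise. Lemma 2 then bounds the distortion by $\lesssim\ell^{2\nu-2}$.

With $q=\max\{\nu,2\nu-2\}$, Proposition 1 gives

$$\mathbb E\mathcal R_T\lesssim T\ell^q+\sqrt{T\ell^{-k(a-1)}}.$$

The choice $\ell=T^{-1/(2q+k(a-1))}$ yields the exponent $\rho_{\rm wc}$. $\square$

### 5.3 Proof of the upper bounds in Theorem 2

The upper bound in part 1 follows from Theorem 1 by conditioning on the contexts. Assume from now on that $\nu>2$ and $m>d$, and put $h_0=T^{-1/(2\nu+d)}$.

The pair $(p,p_t')$ is exchangeable and independent of $u_t$. Write $D_t=p-p_t'$. We first quantify what is learned for free.

**Lemma 3.** *For every choice of $Z$,*

$$\sum_{t=1}^T\mathbb E\int\big(u^\top D_t(x_p^*(u))\big)^2d\pi(u)\lesssim Th_0^{2\nu}.$$

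*Proof.* Let $\sigma_t(x)$ be the posterior standard deviation of $u_t^\top p(x)$ given $(\mathcal D_{t-1},u_t)$. It is $C$-Lipschitz, because conditioning reduces the variance of increments. Both $p$ and $p_t'$ have the posterior law. Apply a union bound on a grid of mesh $1/T$, and use the Lipschitz bound on $\mathcal E$. Outside a negligible event,

$$|u_t^\top D_t(x)|\le2L\sigma_t(x)+CL/T\quad\text{for all }x.$$

The points $x_p^*(u_t)$ and $x_t$ have the same conditional law. So the sum in the lemma is $\lesssim1+\mathbb E\sum_t\sigma_t(x_t)^2$.

The sum of posterior variances is at most a constant times the maximum information gain [2]. Observing all $m$ coordinates is at least as informative as observing one combination, so that gain is at most $m$ times the scalar one. The scalar gain is $\tilde O(T^{d/(2\nu+d)})=\tilde O(Th_0^{2\nu})$ [4, 5]. $\square$

To convert this bound on values into a bound on decisions, we describe the contexts for which a given decision is optimal.

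For $x\in\mathcal X$, let $F(x)$ be the relatively open face of the cube that contains $x$, possibly the interior. Let $I=\{i:0<x_i<1\}$ be its free coordinates. Put $J(x)=(\partial_ip(x))_{i\in I}\in\mathbb R^{m\times|I|}$, and let $\varsigma(x)$ be its least singular value, with $\varsigma=1$ at vertices. Let $N(x)=\ker J(x)^\top$, and let $\Pi(x)$ be the orthogonal projection onto $N(x)$. For $z\in\mathcal X$, define

$$\omega_x(z)=\sum_{i\in I}(z_i-x_i)^2+\sum_{i\notin I}|z_i-x_i|,\qquad Q_x(z)=\frac{p(x)+J(x)(z-x)_I-p(z)}{\omega_x(z)}\quad(z\ne x).$$

On $\mathcal X$, the function $\omega_x$ is a polynomial and $\omega_x(z)\ge|z-x|^2$. Let $K(x)$ be the closed convex hull of the vectors $Q_x(z)$, and put

$$\lambda(v,x)=\min_{q\in K(x)}v^\top q.$$

This function is concave and positively homogeneous in $v$. On $\mathcal E$ we have $|Q_x|\le CL$, so it is $CL$-Lipschitz. The point $x$ maximizes $v^\top p$ if and only if $v\in N(x)$ and $\lambda(v,x)\ge0$. In that case $\Delta_p(v,z)\ge\lambda(v,x)|z-x|^2$. Finally, define

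$$U(x)=\{v\in N(x):|v|\le1,\ \lambda(v,x)\ge0\},\qquad V(x)=\operatorname{vol}_{N(x)}U(x),$$

$$\kappa(x)=\max_{v\in N(x),\,|v|=1}\lambda(v,x),\qquad\chi(x)=\min\{1,\varsigma(x),\kappa(x)\}.$$

The number $\chi(x)$ measures how far $x$ is from being degenerate. Set $\beta=\min\{\nu-2,1\}/6$ and $\varrho(\tau)=(\tau/(C_0L))^{1/\beta}$, where $C_0$ is a large constant.

**Lemma 4.** *On $\mathcal E$, let $0<\tau\le1$, $\varsigma(x)\ge\tau$, $y\in F(x)$ and $|y-x|\le\varrho(\tau)$. Then*

$$|\varsigma(y)-\varsigma(x)|\le\tau/2,\qquad\|\Pi(y)-\Pi(x)\|\le CL|y-x|/\tau,\qquad|\kappa(y)-\kappa(x)|\le\tau/2.$$

*If also $\kappa(x)\ge\tau$, then $V(x)\le CV(y)$.*

*Proof.* The first two bounds follow from $\|J(y)-J(x)\|\le CL|y-x|$.

We claim that $K(x)$ and $K(y)$ are within Hausdorff distance $CL|y-x|^\beta$. Let $r=|y-x|^{1/3}$. If $|z-x|\ge2r$, both $\omega_x(z)$ and $\omega_y(z)$ are at least $r^2$, and so $|Q_x(z)-Q_y(z)|\le CLr$.

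If $|z-x|<2r$, expand $p$ to second order along the face and to first order across it. This shows that $Q_x(z)$ is within $CLr^{\min\{\alpha-2,1\}}$ of a convex combination of vectors of two kinds:

- $-\frac12\nabla^2p(x)[e,e]$, where $e$ is a unit vector along the face;
- $-\partial_ep(x)$, where $e$ is an inward coordinate normal to the face.

Replacing $x$ by $y$ in these vectors costs an error of the same order. The resulting vectors are limits of $Q_y$, so they lie in $K(y)$. By symmetry, the claim follows for small $\iota$.

For large $C_0$, every $v\in N(x)$ with $|v|\le1$ therefore satisfies $|\lambda(\Pi(y)v,y)-\lambda(v,x)|\le\tau/8$. If $|v|=1$, normalizing $\Pi(y)v$ changes $\lambda$ by at most another $\tau/8$. The same holds with $x$ and $y$ exchanged, which proves the bound on $\kappa$.

For the last assertion, let $v_0$ attain $\kappa(x)$. On $\frac12(v_0+U(x))$ we have $\lambda(\cdot,x)\ge\tau/2$. So $\Pi(y)$ maps this set into $U(y)$, and it shrinks volume by at most a constant factor. $\square$

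The next lemma shows that, when $m$ is large, degenerate decisions are optimal for very few contexts.

**Lemma 5.** *Uniformly over fixed $x\in\mathcal X$ and $0<\tau\le2$,*

$$\mathbb P(\varsigma(x)\le\tau)\le C\tau^{m-d+1},\qquad\mathbb P(|\kappa(x)|\le\tau)\le C\tau,\qquad\mathbb E\big[V(x)1\{\kappa(x)\le\tau\}\big]\le C\tau^{(m-d)/2}.$$

*Proof.* The matrix $J(x)$ has i.i.d. Gaussian entries. If $\varsigma(x)\le\tau$, some column lies within $\sqrt d\,\tau$ of the span of the others. This gives the first bound, which is trivial at vertices.

Apply (G3) with $b=\omega_x$ to each coordinate of $p$. The norms $\|\omega_x\|_{\mathbb H}$ are bounded above and below uniformly in $x$. Adding a vector multiple of $\omega_x$ to $p$ preserves $J(x)$ and translates $K(x)$. Conditionally on $p^\perp$, the space $N=N(x)$ is therefore fixed, and for $v\in N$,

$$\lambda(v,x)=v^\top\xi-\max_{q\in K_0}v^\top q.$$

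Here $K_0\subset N$ is a fixed compact convex set, and $\xi$ is an isotropic Gaussian vector in $N$ with variance of order one.

Thus $\kappa(x)$ is the signed distance from $\xi$ to $\partial K_0$. In fixed dimension, the $\tau$-neighborhood of the boundary of a convex set has Gaussian measure $O(\tau)$, uniformly over the set [24]. This is the second bound.

For the third bound, consider the pairs $(v,\xi)$ with $v\in U(x)$ and $\kappa(x)\le\tau$. Any two such pairs satisfy $v^\top\xi\ge\max_{K_0}v^\top q\ge v^\top\xi'-\tau$, and hence

$$(v-v')^\top(\xi-\xi')\ge-2\tau.$$

If $v+\xi=v'+\xi'$, it follows that $|v-v'|^2\le2\tau$. In the coordinates $(w,v)=(v+\xi,v)$, each section with fixed $w$ therefore has volume at most $C\tau^{\dim N/2}$. The Gaussian density $\phi$ satisfies $\int\sup_{|v|\le1}\phi(w-v)\,dw\le C$. Since $\dim N\ge m-d$, integration over $w$ finishes the proof. $\square$

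For $h\le1/2$, let $\mathcal B_h(x)=\{y\in F(x):|y-x|_\infty\le h\}$. For a continuous $D:\mathcal X\to\mathbb R^m$, define

$$G_h(x)^2=\frac1{h^2\,|\mathcal B_h(x)|}\int_{\mathcal B_h(x)}|\Pi(y)D(y)|^2dy.$$

Integrals over a face use its own Lebesgue measure, which is a unit mass at a vertex.

**Lemma 6.** *Let $u\sim\pi$ be independent of $p$. Write $x=x_p^*(u)$ and $\lambda=\lambda(u,x)$, and let $0<\tau\le1$.*

*(a) If $\sqrt d\,h\le\varrho(\tau)$, then almost surely on $\mathcal E$, for every continuous $D$,*

$$\int1\{\chi(x)\ge\tau\}\frac{G_h(x)^2}{\lambda+1/T}\,d\pi\lesssim\frac{\tau^{-2d-3}}{h^2}\int(u^\top D(x))^2d\pi.$$

*(b) Almost surely $\chi(x)>0$. The event $\mathcal F_\tau=\mathcal E\cap\{\tau\le\chi(x)<2\tau\}$ satisfies*

$$\mathbb P(\mathcal F_\tau)\lesssim\tau^{(m-3d)/2},\qquad\mathbb E\frac{1_{\mathcal F_\tau}}{\lambda+1/T}\lesssim\tau^{(m-3d)/2-1}.$$

*Proof.* Fix $v\ne0$. The point $x_p^*(v)$ is independent of the $m-1\ge d$ components of $p$ orthogonal to $v$. Hence $\varsigma(x_p^*(v))>0$ almost surely.

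On each face, the set $\{(y,v):\varsigma(y)>0,\ v\in N(y)\}$ is a $C^1$ manifold of dimension $m$. Apply the area formula to the map $(y,v)\mapsto v$. Almost surely, for every measurable $\Phi\ge0$,

$$\int_{|v|\le1}\Phi(v,x_p^*(v))\,dv=\sum_F\int_{F\cap\{\varsigma>0\}}\int_{U(y)}\Phi(v,y)\,w(v,y)\,dv\,dy,$$

where

$$w(v,y)=\frac{|\det(v^\top\nabla_I^2p(y))|}{\sqrt{\det J(y)^\top J(y)}}.$$

To compute this Jacobian, differentiate $J(y)^\top v=0$, which gives $J^\top dv=-(v^\top\nabla_I^2p)\,dy$.

By the density bounds and homogeneity, we may replace $\pi$ by Lebesgue measure on the unit ball. For the reciprocal terms, this uses $\lambda(v,y)\le\lambda(v/|v|,y)$ on $U(y)$.

We need two estimates on a fiber with $\chi(y)\ge\tau/2$. Let $v_0$ attain $\kappa=\kappa(y)$.

First, $w\lesssim\tau^{-d}$. By concavity, $\lambda\ge s\kappa$ on $sv_0+(1-s)U(y)$ for $0\le s\le1$. Hence the part of $U(y)$ where $\lambda<s\kappa$ has volume at most $msV(y)$. Integrating this tail bound gives

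$$\int_{U(y)}\frac{w\,dv}{\lambda(v,y)+1/T}\lesssim\tau^{-d-1}V(y).\tag{i}$$

Second, let $U^\circ=\frac12(v_0+U(y))\subset U(y)$. On $U^\circ$ we have $-v^\top\nabla_I^2p(y)\succeq\kappa I$, so $w\gtrsim\tau^d$. Since $\lambda$ is $CL$-Lipschitz, $U(y)$ and hence $U^\circ$ contain a ball in $N(y)$ of radius $\gtrsim\tau$. So the maximum of $|v^\top D(y)|$ over $U^\circ$ is $\gtrsim\tau|\Pi(y)D(y)|$. If $v_1$ attains it, then at least half of the maximum is retained on $\frac34v_1+\frac14U^\circ$, a set of volume at least $8^{-m}V(y)$. Therefore

$$\int_{U(y)}(v^\top D(y))^2w\,dv\gtrsim\tau^{d+2}V(y)|\Pi(y)D(y)|^2.\tag{ii}$$

By (i), Lemma 4 and Fubini's theorem, the left side of (a) is

$$\lesssim\tau^{-d-1}\sum_F\int_{\chi\ge\tau}V\,G_h^2\ \lesssim\ \frac{\tau^{-d-1}}{h^2}\sum_F\int_{\chi\ge\tau/2}V\,|\Pi D|^2.$$

Now (ii) proves (a).

For (b), Lemma 5 gives $\mathbb E[V(y)1\{\chi(y)<2\tau\}]\le C\tau^{(m-d)/2}$ for each fixed $y$. Combining this with $w\lesssim\tau^{-d}$, or with (i), proves the two bounds. Letting $\tau\to0$ shows that $V(y)1\{\chi(y)\le0\}=0$ almost surely. The change of variables then gives $\mathbb P(\chi(x)\le0)=0$. $\square$

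Now let $p,p'\in\mathcal E$ and $D=p-p'$. Fix a unit vector $u$ with maximizers $x=x_p^*(u)$ and $x'=x_{p'}^*(u)$. Primed quantities are computed from $p'$ at $x'$. We say that a point $z$ is *$(h,\Gamma)$-flat* if, on the closure of $\mathcal B_h(z)$, the function $u^\top D$ is bounded by $h\Gamma$ and is $\Gamma$-Lipschitz.

**Lemma 7.** *(a) If $\chi(x)\ge\tau$ and $\sqrt d\,h\le\varrho(\tau)$, then $x$ is $(h,\Gamma)$-flat with*

$$\Gamma\lesssim G_h(x)+\|D\|_\infty/\tau+h^{\nu-1}.$$

*(b) If $x$ is $(h,\Gamma)$-flat and $x'$ is $(h,\Gamma')$-flat, then*

$$\Delta_p(u,x')\le(\Gamma+\Gamma')|x-x'|\qquad\text{and}\qquad\Delta_p(u,x')\le\frac dT+\frac{2(\Gamma+\Gamma')^2}{\max\{\lambda,\lambda'\}+1/T}.$$

*Proof.* (a) By Lemma 4, the root mean square of $\Pi(x)D(\cdot)$ over $\mathcal B_h(x)$ is at most $hG_h(x)+CLh\|D\|_\infty/\tau$. This function differs from its Taylor polynomial along the face by $O(Lh^\alpha)$ in value and $O(Lh^{\alpha-1})$ in gradient. The box $\mathcal B_h(x)$ has sides between $h$ and $2h$. On such a box, a polynomial $P$ of bounded degree has $\sup|P|+h\sup|\nabla P|$ at most a constant times its root mean square. Since $u\in N(x)$, we have $u^\top D=u^\top\Pi(x)D$, and the claim follows.

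(b) Put

$$S=\Delta_p(u,x')+\Delta_{p'}(u,x)=u^\top D(x)-u^\top D(x').$$

If $|x-x'|_\infty>h$, the value bounds give $S\le(\Gamma+\Gamma')|x-x'|$. Otherwise, define $y_i=x_i'$ when $x_i'\in\{0,1\}$, and $y_i=x_i$ for the remaining coordinates. Then $y$ lies in the closures of both boxes, and its distances to $x$ and $x'$ are at most $|x-x'|$. The Lipschitz bounds give the same inequality.

We also have $S\ge\max\{\lambda,\lambda'\}|x-x'|^2$. If $S\ge d/T$, then

$$2S\ge(\max\{\lambda,\lambda'\}+1/T)|x-x'|^2\ge(\max\{\lambda,\lambda'\}+1/T)\frac{S^2}{(\Gamma+\Gamma')^2},$$

which proves the second inequality. $\square$

*Proof of the upper bound in part 3.* Define

$$M=2(2\nu+d)(d+2+1/\beta),\qquad m_0=3d+2M.\tag{6}$$

Let $\ell=T^{-1/(4\nu+d)}$, and let $Z$ be the $\ell$-record on all cells. Then $H(Z)\lesssim\ell^{-d}$, and $\|D_t\|_\infty\lesssim\ell^\nu$ on $\mathcal E$.

In round $t$, work on $\mathcal E$ and split according to the power of two $\tau$ for which $\tau\le\min\{\chi(x),\chi'(x')\}<2\tau$. By Lemma 6(b) and exchangeability, the classes with $\tau<T^{-1/M}$ have total probability $\lesssim1/T$. They contribute $\lesssim1/T$ to the distortion.

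For each of the $O(\log T)$ remaining classes, take $h=h_0\tau^{-d-2}$. The choice of $M$ gives $\tau^{d+2+1/\beta}\ge c\sqrt{h_0}$, so $\sqrt d\,h\le\varrho(\tau)$ for small $\iota$. On this class, Lemma 7 gives

$$\Delta_p(u_t,x')\lesssim\frac1T+\frac{G_h(x)^2}{\lambda+1/T}+\frac{G_h'(x')^2}{\lambda'+1/T}+\frac{\tau^{-(2\nu-2)(d+2)}\,(\ell^{2\nu}+h_0^{2\nu-2})}{\max\{\lambda,\lambda'\}+1/T}.$$

We have $\tau^{-2d-3}h^{-2}\le h_0^{-2}$. By Lemmas 6(a) and 3, the two middle terms therefore contribute $\lesssim Th_0^{2\nu-2}$ after summing over $t$.

For the last term, apply Lemma 6(b) to whichever of $p$ and $p_t'$ attains the minimum defining $\tau$. Since $(m-3d)/2-1\ge M-1\ge(2\nu-2)(d+2)$, its expectation is $\lesssim\ell^{2\nu}+h_0^{2\nu-2}$. Proposition 1 now gives

$$\mathbb E\mathcal R_T\lesssim Th_0^{2\nu-2}+T\ell^{2\nu}+\sqrt{T\ell^{-d}}\lesssim T^{\rho_{\rm iid}}.\qquad\square$$

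*Proof of the upper bound in part 2.* Let $\ell_*=T^{-1/(4\nu-4+d)}$, so that $T^{\rho_{\rm wc}}=T\ell_*^{2\nu-2}=\sqrt{T\ell_*^{-d}}$. For a small $\zeta>0$, put

$$\ell=\ell_*T^\zeta,\qquad h=\ell_*T^{-\zeta},\qquad\tau=T^{-2d\zeta}.$$

Then $\sqrt d\,h\le\varrho(\tau)$ when $\zeta$ and $\iota$ are small.

Let $\mathcal C$ consist of the $h$-cells that touch $\partial\mathcal X$, or whose center $z$ has $\varsigma(z)\le2\tau$ or $|\kappa(z)|\le2\tau$. By Lemma 5, $\mathbb E|\mathcal C|\le Ch^{-d}(h+\tau)$. Let $Z$ combine the $\ell$-record on all cells with the $h$-record on $\mathcal C$.

Work on $\mathcal E$. If the maximizer $x$ lies in a cell of $\mathcal C$, then by (5) it is $(h,\Gamma)$-flat with $\Gamma\lesssim h^{\nu-1}$. Otherwise, apply Lemma 4 at the center $z$ of its cell. Since $\kappa(x)\ge0$, we must have $\kappa(z)>2\tau$, and hence $\chi(x)\ge\tau$. In both cases, using Lemma 7(a) in the second, $x$ is flat with

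$$\Gamma\lesssim G+B,\qquad G=G_h(x)1\{\chi(x)\ge\tau\},\qquad B=\ell^\nu/\tau+h^{\nu-1}.$$

The same holds for $x'$. On the event $B\ge\max\{G,G'\}$, the first inequality of Lemma 7(b) and Lemma 2 bound the contribution to the distortion by $\lesssim B^2$. On the complement, use the second inequality together with Lemmas 6(a) and 3. Proposition 1 gives

$$\mathbb E\mathcal R_T\lesssim\frac{Th_0^{2\nu}}{\tau^{2d+3}h^2}+\frac{T\ell^{2\nu}}{\tau^2}+Th^{2\nu-2}+\sqrt{T\big(\ell^{-d}+h^{-d}(h+\tau)\big)}.$$

Since $\nu>2$, the ratio $h_0/\ell_*$ is a negative power of $T$. So at $\zeta=0$ the first two terms are smaller than $T^{\rho_{\rm wc}}$ by a power of $T$, and this persists for small $\zeta$. The last two terms are smaller by a power of $T$ for every small $\zeta>0$. Fixing such a $\zeta$ and then taking $\iota$ small completes the proof. $\square$

### 5.4 Proof of the lower bounds

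Fix any policy. Put $z=x-(\frac12,\dots,\frac12)$ and

$$p^0(x)=\big(-|z|^2/2,\ z_1,\dots,z_k,\ 0,\dots,0\big)\in\mathbb R^m.$$

For a small constant $c_0$, let $\mathcal A$ be the event that $p$ is within $c_0$ of $p^0$ in $C^{\min\{\lfloor\alpha\rfloor,2\}}$. By (G3), $\mathbb P(\mathcal A)>0$. Let $U_0$ be the set of unit vectors within $c_0$ of $(1,0,\dots,0)$, and let $\mathcal X_0=[\frac38,\frac58]^d$. On $\mathcal A$,

$$u\in U_0,\ x\notin\mathcal X_0\quad\Longrightarrow\quad\Delta_p(u,x)\ge c_0.\tag{7}$$

**Lemma 8.** *If $\nu\le1$ and the contexts are random, then $\mathbb E\mathcal R_T\gtrsim\sqrt T$.*

*Proof.* Let $\ell=T^{-1/(2\nu)}/L$ and $s=\ell/L$. Write $p=p^{\rm lo}+p^{\rm hi}$, a sum of independent stationary fields carrying the frequencies below and above $1/\ell$. The spectral density is of order $(1+|\omega|)^{-2\nu-d}$, so Dudley's bound gives

$$\mathbb E\|p^{\rm hi}\|_\infty^2\le C\ell^{2\nu}\log T,\qquad\mathbb E\|\nabla^2p^{\rm lo}\|_\infty\le C\ell^{\nu-2}\sqrt{\log T}.$$

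Consider a second experiment in which the observations omit $p^{\rm hi}$. The Kullback–Leibler divergence between the two laws of $(p^{\rm lo},p^{\rm hi},\mathcal D_T)$ is at most $CT\ell^{2\nu}\log T=o(1)$.

In the second experiment, $(u_t,x_t)$ is independent of $p^{\rm hi}$. Take second differences at $x_t$ with step $s$ in the first coordinate. Given $(u_t,x_t)$, the second difference of $u_t^\top p^{\rm hi}$ is a centered Gaussian with variance at least $cs^{2\nu}$. That of $u_t^\top p^{\rm lo}$ is $o(s^\nu)$ in probability. If $x_t\in\mathcal X_0$, then $r_t$ is at least half their sum. Returning to the original experiment,

$$\mathbb P(r_t\ge cs^\nu)\ge\tfrac13\mathbb P(x_t\in\mathcal X_0)-o(1),$$

uniformly in $t$. By (7), also $\mathbb P(r_t\ge c_0)\ge\mathbb P(\mathcal A)\pi(U_0)-\mathbb P(x_t\in\mathcal X_0)$. One of these two bounds gives $\mathbb Er_t\ge cs^\nu\gtrsim T^{-1/2}$. $\square$

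Assume from now on that $\nu>1$, and put $a'=\min\{\alpha,2\}$. On $\mathcal E$, a step of length $s\le1/4$ along the gradient from $x\in[\frac14,\frac34]^d$ gains at least $s|u^\top\nabla p(x)|-CLs^{a'}$. Optimizing over $s$ gives, for every unit $u$,

$$\Delta_p(u,x)\gtrsim|u^\top\nabla p(x)|^{a'/(a'-1)}.\tag{8}$$

It therefore suffices to show that many gradients remain uncertain. Let $v_t^2$ be the largest, over $i$, of the variances of $u_t^\top\partial_ip(x_t)$ given all the data $\mathcal D_T$.

**Lemma 9.** *For every realized design, every $b\in\mathbb H^m$ and every $i$,*

$$v_t^2\,\mathcal I(b)\ge\big(u_t^\top\partial_ib(x_t)\big)^2,\qquad\mathcal I(b)=\|b\|_{\mathbb H^m}^2+\sigma_\epsilon^{-2}\sum_{j=1}^T\big(u_j^\top b(x_j)\big)^2.$$

*Moreover, with probability $1-o(1)$, all but $o(T)$ rounds satisfy $|u_t^\top\nabla p(x_t)|\ge v_t/L$.*

*Proof.* Adaptive selection does not change the likelihood, so the posterior is the usual Gaussian one. Let $\Psi$ be the derivative functional on $\mathbb H^m$, and let $\Psi_j$ be the observation functionals. The posterior variance of $\Psi$ equals

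$$\min_{w\in\mathbb R^T}\Big\{\big\|\Psi-\textstyle\sum_jw_j\Psi_j\big\|^2+\sigma_\epsilon^2|w|^2\Big\}.$$

Write $\Psi b=(\Psi-\sum_jw_j\Psi_j)b+\sum_jw_j\Psi_jb$. The Cauchy–Schwarz inequality proves the first claim.

A Gaussian variable with standard deviation $v_t$ lies in $(-v_t/L,v_t/L)$ with probability at most $1/L$. Markov's inequality proves the second claim. $\square$

The first claim is deterministic, so the test function $b$ may depend on the true $p$.

Besides random contexts, we use one deterministic sequence when $\nu>2$ and $m>d$. The *lattice sequence at scale $\ell$* cycles through the unit vectors proportional to $(1,\vartheta,0,\dots,0)$, where $\vartheta\in C_2\ell\,\mathbb Z^d$, $|\vartheta|\le c_0/2$, and $C_2$ is a large constant. All these vectors lie in $U_0$.

Write $\mathcal T_t=\{j\le T:|x_j-x_t|_\infty\le\ell\}$.

**Lemma 10.** *Let $\ell$ and $\varepsilon\le\ell^a$ be negative powers of $T$, and suppose that $n=T\ell^{k(a-1)}$ is a positive power of $T$. Let the contexts be random, or the lattice sequence at scale $\ell$. With probability at least $c$, the event $\mathcal A\cap\mathcal E$ holds, and either $\mathcal R_T\ge cT\varepsilon$ or at least $cT$ rounds $t$ are typical, meaning that*

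$$u_t\in U_0,\qquad x_t\in\mathcal X_0,\qquad r_t\le\varepsilon,\qquad|\mathcal T_t|\lesssim n,\qquad\sum_{j\in\mathcal T_t}r_j\lesssim n\varepsilon.$$

*Proof.* Work on $\mathcal A\cap\mathcal E$, and consider only the $\ell$-cells that meet $\mathcal X_0$. Call round $j$ *cheap* if $r_j\le\ell^a$. Suppose a cheap round has its decision in the concentric triple of a cell with center $y$. By (8) and the Hölder continuity of $\nabla p$,

$$|u_j^\top\nabla p(y)|\lesssim\ell^{a-1}.$$

On $\mathcal A$, the matrix $\nabla p(y)$ has a $k\times k$ block close to the identity. Given $p$, a random context thus satisfies this inequality with probability $\lesssim\ell^{k(a-1)}$. In the lattice case, $\lesssim1$ lattice points satisfy it, and each is used $O(n)$ times.

By Chernoff's bound and a union bound over cells, with conditional probability $1-o(1)$ every tripled cell receives $\lesssim n$ cheap rounds, and at least $4cT$ contexts lie in $U_0$.

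Suppose $\mathcal R_T<cT\varepsilon$. Then at least $3cT$ rounds have $u_t\in U_0$ and $r_t\le\varepsilon$. These rounds are cheap, and by (7) their decisions lie in $\mathcal X_0$.

Call a cell *overloaded* if the regret incurred in its triple exceeds $Kn\varepsilon$. There are at most $CT/(Kn)$ overloaded cells, and they hold $\lesssim T/K$ cheap rounds. A large enough $K\lesssim1$ makes this at most $cT$.

Each remaining round has $\sum_{j\in\mathcal T_t}r_j\le Kn\varepsilon$. Its set $\mathcal T_t$ contains $\lesssim n$ cheap rounds and at most $Kn\varepsilon/\ell^a\le Kn$ others. So the round is typical. $\square$

*Proof of the lower bounds in Theorems 1 and 2.* Suppose that for each typical round we can find $b$ and $i$ with

$$|u_t^\top\partial_ib(x_t)|\ge\tfrac12,\qquad\mathcal I(b)\lesssim\varepsilon^{-2(a-1)/a}.\tag{9}$$

Then Lemma 9 and (8) give $r_t\gtrsim\varepsilon$ for all but $o(T)$ typical rounds, outside an event of probability $o(1)$. Both alternatives of Lemma 10 then lead to $\mathbb E\mathcal R_T\gtrsim T\varepsilon$.

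We verify (9) in three cases. Write $\psi_t(x)=\psi((x-x_t)/\ell)$.

**Case 1: a normal perturbation.** Let the contexts be random. Choose $\ell$ so that $n=\ell^{-2\nu}$, and let $\varepsilon=\ell^{(\nu-1)a/(a-1)}$. Take

$$b(x)=\psi_t(x)\,(x-x_t)_1\,u_t.$$

Then $u_t^\top\partial_1b(x_t)=1$. By (G2), $\mathcal I(b)\lesssim\ell^{2-2\nu}+n\ell^2\lesssim\ell^{2-2\nu}$, which is (9).

For $1<\nu\le2$, this gives $T\varepsilon=T^{\rho_{\rm wc}}$. For $\nu>2$ and $m>d$, it gives $T\varepsilon=T^{(d+2)/(2\nu+d)}$.

**Case 2: a perturbation that nearly vanishes at optimal decisions.** Let $\nu>2$, $\ell=T^{-1/(4\nu-4+k)}$ and $\varepsilon=\ell^{2\nu-2}$, so that $n\varepsilon=1/\varepsilon$. We construct a scalar function $q$ satisfying

$$\|q\|_{C^{\alpha-1}}\lesssim1,\qquad|\partial_iq(x_t)|\ge\tfrac12\ \text{ for some }i,\qquad q(x_j)^2\lesssim r_j\ \text{ for }j\in\mathcal T_t.\tag{10}$$

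If $m\le d$, use random contexts and take $q=\det(\partial_1p,\dots,\partial_mp)$. For $p^0$ this determinant is $\pm z_m$, so $|\partial_mq|\ge1/2$ on $\mathcal A$. The least singular value of the matrix is at most $|u^\top\nabla p|$ for every unit $u$. Hence $|q(x_j)|\lesssim|u_j^\top\nabla p(x_j)|$, and (8) gives (10).

If $m>d$, use the lattice sequence and take $q=u_t^\top\partial_1p$. Then $\partial_1q=-1+O(c_0)$. For $j\in\mathcal T_t$, inequality (8) at round $t$ and the $C^2$ bound on $\mathcal A$ give $|u_t^\top\nabla p(x_j)|\le C\ell$. If $u_j\ne u_t$, the nearly identical block of $\nabla p$ gives $|u_j^\top\nabla p(x_j)|\ge cC_2\ell-C\ell$. For large $C_2$, we therefore have $|q(x_j)|\le|u_j^\top\nabla p(x_j)|$ whether or not $u_j=u_t$. Again (8) gives (10).

Let $P$ be the Taylor polynomial of $q$ at $x_t$, of degree $\lfloor\alpha\rfloor-1\ge1$, and take $b=\psi_tP\,u_t$. Since $|P(x_t)|\lesssim\sqrt\varepsilon\le\ell$, all derivatives satisfy $\|\nabla^ib\|_\infty\lesssim\ell^{1-i}$. So (G2) gives $\|b\|_{\mathbb H^m}^2\lesssim\ell^{2-2\nu}=1/\varepsilon$. Furthermore,

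$$\sum_j\big(u_j^\top b(x_j)\big)^2\lesssim\sum_{j\in\mathcal T_t}(r_j+\ell^{2\nu-2})\lesssim n\varepsilon=1/\varepsilon.$$

This proves (9), with $T\varepsilon=T^{\rho_{\rm wc}}$.

**Case 3: a tangential perturbation.** Let $\nu>2$ and $m>d$, with random contexts. Put $\ell=T^{-1/(4\nu+d)}$ and $\varepsilon=\ell^{2\nu}$, so that again $n\varepsilon=1/\varepsilon$. We may assume $\varepsilon\ge h_0^{2\nu-2}$, since otherwise Case 1 gives the larger bound.

Let $f_s$ be the convolution of $\partial_1p$ with a smooth, compactly supported kernel at scale $s$. The kernel has integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. Near $\mathcal X_0$ and for $s\le\ell$, Taylor's theorem gives

$$|f_s-\partial_1p|\lesssim s^{\nu-1},\qquad|\nabla^if_\ell|\lesssim\ell^{-i},\qquad|\nabla^i(f_s-f_{2s})|\lesssim s^{\nu-1-i}.$$

Take $b=\psi_tf_{h_0}$. On $\mathcal A$, we have $u_t^\top\partial_1b(x_t)=-1+O(c_0)$. Write $f_{h_0}=f_\ell+\sum_{h_0\le s<\ell}(f_s-f_{2s})$, with $s$ running over powers of two. Applying (G2) to each term gives

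$$\|b\|_{\mathbb H^m}^2\lesssim\ell^{-2\nu}+\ell^dh_0^{-d-2}\lesssim1/\varepsilon+nh_0^{2\nu-2}\lesssim1/\varepsilon.$$

Finally, (8) gives

$$\sum_j\big(u_j^\top b(x_j)\big)^2\lesssim\sum_{j\in\mathcal T_t}(r_j+h_0^{2\nu-2})\lesssim n\varepsilon=1/\varepsilon.$$

This proves (9), with $T\varepsilon=T^{(2\nu+d)/(4\nu+d)}$.

Lemma 8 and Cases 1 and 2 prove the lower bound in part 1 of Theorem 2. Cases 1 and 3 prove the lower bounds in parts 2 and 3. For Theorem 1, the lattice sequence of Case 2 handles $\nu>2$ with $m>d$. In all other cases, some deterministic sequence has expected regret at least the average over random contexts. $\square$
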